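\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=30truemm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\S}{{\rm S}}
\newcommand{\D}{{\rm D}}
\newcommand{\U}{{\rm U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\nlo}{n_{\rm lo}}
\newcommand{\nhi}{n_{\rm hi}}
\newcommand{\nmed}{n_{\rm med}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Hel}{{\rm Hel}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{What Dissimilarities and Unlabeled Data Are Worth:\\
Minimax Rates for Classification from Dependent Pairs}
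\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary classifier can be trained from similar pairs, dissimilar pairs, and
unlabeled data by minimizing an unbiased risk estimator. The known error bounds
suggest that dissimilar pairs are the more useful kind and that unlabeled data
help, but unless one class is rare they differ only by constants. We ask how far
these bounds can be improved when the two members of a pair may be dependent, a
setting in which the estimators remain unbiased. Up to one logarithmic factor, we
determine the minimax excess risk as a function of the three sample sizes, the VC
dimension $d$, the gap $\theta\le1/2$ between the class priors, the error of the
best classifier, and a bound $K\ge2$ on the $\chi^2$-dependence within a pair. On
noisy problems the existing estimators are optimal. On noiseless problems they are
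not, and the kinds of data separate. With $k=\min\{K,d\}$, error $\eps$ takes about
$(d+\sqrt{dk}/\theta)/\eps$ pairs if dissimilar pairs and unlabeled data are both
available, and about $(d+k/\theta^2)/\eps$ pairs if either is missing.
\end{abstract}

\section{Introduction}
It is sometimes possible to find out whether two examples share a class without
learning the class of either. \citet{bao2018} estimated the classification risk
from similar (S) pairs and unlabeled (U) data. \citet{shimada2019} added dissimilar
(D) pairs, obtaining the DU and SD estimators and their mixtures with the SU
estimator. For a class of VC dimension $d$, $N$ pairs, and class priors that differ
by $\theta$, their bounds have order $\sqrt{d/(\theta^2N)}$. By comparing the
bounds, they argued that DU and SD classification are preferable to SU
classification and that unlabeled data are useful. However, these are comparisons
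of upper bounds, and unless one class is rare they concern constant factors. They
leave open what each kind of data is worth to the best learner.

The closest improvement is due to \citet{bao2022}, who learn the decision boundary
at a rate $N^{-1/4}$ free of $\theta$ and pay for a small $\theta$ only when
choosing which side is positive. Their argument needs the two members of a pair to
be independent. Other extensions treat noisy pairs \citep{dan2020} or add
comparison labels \citep{tate2026}. We know of no published minimax lower bound for
learning from S, D, and U data.

Pairs are often dependent, for instance when both members come from one hospital or
one recording session. Although \citet{shimada2019} assume independence, their
estimators do not use it. They only need each member to have the right distribution
given the labels. The same condition was used by \citet{scott2020} to prove upper
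bounds for learning from label proportions. In this paper, we work under this
condition, measure the dependence by a $\chi^2$-divergence, and find the minimax
rate. Table~\ref{tab} shows its consequences for noiseless problems.

\begin{table}[ht]
\centering
\caption{Number of pairs needed for error $\eps$ when some classifier in the class
is perfect, up to logarithmic factors. Unlabeled data, where allowed, are
unlimited. The first row is a lower bound, valid for $d\gtrsim\log N$. The other
rows are matching upper and lower bounds.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Dependence $K\in[2,d]$ & Arbitrary dependence\\
\midrule
Estimators of \citet{shimada2019} & $d/(\theta^2\eps)$ & $d/(\theta^2\eps)$\\
Best learner from SU or SD data & $(d+K/\theta^2)/\eps$ & $d/(\theta^2\eps)$\\
Best learner from DU or SDU data & $(d+\sqrt{dK}/\theta)/\eps$ & $d/(\theta\eps)$\\
\bottomrule
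\end{tabular}
\end{table}

Thus unlabeled data can divide the number of pairs by $1/\theta$ in the worst case,
with no geometric assumption, and they can do so only together with dissimilar
pairs. With ordinary labels, in contrast, unlabeled data do not change the
worst-case rate for a VC class; see \citet{gopfert2019} for a discussion.

Our method uses the pairs both as constraints, as in semi-supervised clustering
\citep{wagstaff2001}, and in the unbiased risk. Several of its ingredients have
precedents. Learning over a cover of the hypotheses compatible with side
information is due to \citet{balcan2010}. Covering the sparse cuts of a graph
through its top eigenspace is the subspace enumeration of \citet{kolla2011} and
\citet{arora2015}, and \citet{haochen2021} analyze dependent similar pairs
spectrally. One of our lower bounds combines two known phenomena: deterministic
labels can imitate noise \citep{bendavid2014}, and a sparse planted partition
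resembles a uniform random graph \citep{mossel2015}.

This paper makes three contributions.
\begin{itemize}
\item We give a constrained form of SDU classification (Sec.\,\ref{sec:method}) and
prove that it is minimax optimal up to one logarithmic factor, for all three sample
sizes and all noise levels (Sec.\,\ref{sec:minimax}).
\item We deduce that DU data are better than SU or SD data by an unbounded factor
(Sec.\,\ref{sec:compare}).
\item We show that a vanishing amount of dependence already makes the bound of
\citet{shimada2019} tight, while on noiseless problems no choice of loss, model, or
weights brings their estimators to the optimal rate (Sec.\,\ref{sec:limits}).
\end{itemize}

\section{Preliminary}
This section fixes the model and recalls the unbiased estimators. We write
$A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also
$B\lesssim A$. We set $1/0=\infty$ and assume the usual measurability conditions.

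\subsection{Problem Setting}
An example $(X,Y)\in\mathcal X\times\{\pm1\}$ has known class priors $\pi_\pm$ and
unknown class-conditional distributions $p_\pm$. We assume throughout that
\[
\theta=\pi_+-\pi_-\in(0,1/2].
\]
The risk of $f:\mathcal X\to\{\pm1\}$ is $R(f)=\Pr(f(X)\ne Y)$. The learner
competes with a class $\F$ of such functions, of VC dimension $d$ with
$5\le d<\infty$, and may output any classifier.

\subsection{Generation Process of Dependent Pairs}
An \emph{instance} consists of $p_+$, $p_-$, and three couplings $Q_{++}$,
$Q_{--}$, $Q_{+-}$, where $Q_{yy'}$ is a distribution on $\mathcal X^2$ with
marginals $p_y$ and $p_{y'}$. Put
\[
w_\D=\tfrac12,\qquad w_\U=\pi_+,\qquad w_\S=\frac{\pi_+^2}{\pi_+^2+\pi_-^2},
\qquad \tp_i=w_ip_++(1-w_i)p_-.
\]
The learner independently receives $n_\S$ similar pairs from
$w_\S Q_{++}+(1-w_\S)Q_{--}$, $n_\D$ dissimilar pairs from $Q_{+-}$, and $n_\U$
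points from $\tp_\U$. Each pair is presented in random order, so every point in the
sample of type $i\in\{\S,\D,\U\}$ has distribution $\tp_i$. Product couplings give
the model of \citet{shimada2019}. We assume $N=n_\S+n_\D\ge2$.

\begin{definition}[Minimax Excess Risk]
For $K\in[0,\infty]$ and $L\in[0,1/2]$, let $\mathcal P(K,L)$ be the set of
instances with $\inf_{\F}R\le L$ and $\chi^2(Q_{yy'}\,\|\,p_y\otimes p_{y'})\le K$
for all three couplings. Define
\[
\MM(K,L)=\inf_{\hat f}\ \sup_{\mathcal P(K,L)}\ \E\Big[R(\hat f)-\inf_{f\in\F}R(f)\Big].
\]
\end{definition}

A mixture of $J$ product distributions has $\chi^2$-dependence at most $J-1$.
Indeed, its conditional expectation operator is a contraction of rank at most $J$,
and $1+\chi^2$ is the squared Hilbert--Schmidt norm of that operator. For example,
if both members are drawn from the same one of $J$ hidden sites, all with the same
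class priors, we may take $K=J-1$.

\subsection{SU, DU, and SD Classification}
For distinct types $i,j$, let $\alpha_{ij}=(\pi_+-\theta w_j)/(w_i-w_j)$. Then
$\alpha_{ij}\tp_i+\alpha_{ji}\tp_j=\pi_+p_+-\pi_-p_-$, and hence
\begin{equation}\label{eq:rewrite}
R(f)=\pi_+-\alpha_{ij}\,\tp_i(f=1)-\alpha_{ji}\,\tp_j(f=1).
\end{equation}
Replacing the two probabilities by sample frequencies gives an estimator
$\hat R_{ij}$. These are the estimators of \citet{bao2018} and \citet{shimada2019}
for the zero-one loss, and they are unbiased for all couplings. Let $\nmed$ be the
median of $n_\S,n_\D,n_\U$, and put
\[
T=\frac{d}{\theta^2\nmed}.
\]
The best of the three bounds in Theorem~3 of \citet{shimada2019} has order
$\sqrt T$. Their proof applies to dependent pairs once each pair is counted as a
single observation.

\section{Proposed Method}\label{sec:method}
We first explain the idea in the simplest case and then give the general learner.
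Write $v_\S(f)$ for the probability that $f$ separates a similar pair, and
$v_\D(f)$ for the probability that it fails to separate a dissimilar pair. Their
empirical versions are $\hat v_\S$ and $\hat v_\D$.

\subsection{DU Classification under Constraints}
Suppose that $L=0$. Among the classifiers in $\F$ that separate every observed
dissimilar pair, choose the one that labels the most unlabeled points positive.

A separated pair contains exactly one point with $f=1$. Therefore every candidate
satisfies $|\tp_\D(f=1)-1/2|\le v_\D(f)$, which is about $d/n_\D$. The dissimilar
term of Eq.\,\eqref{eq:rewrite} is then known to accuracy about $d/(\theta n_\D)$,
and only the unlabeled term remains to be estimated. Similar pairs allow no such
argument, because an unseparated pair contains either zero or two points with
$f=1$.

\subsection{Constrained SDU Classification}
Let $\nlo=\min\{n_\S,n_\U\}$, $\nhi=\max\{n_\S,n_\U\}$, and
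\begin{equation}\label{eq:params}
k=\min\{K,d\},\qquad u=L+\frac dN,\qquad
V_1=\frac{k}{\theta^2\nlo},\qquad
V_2=\frac{k}{\theta n_\D}+\sqrt{\frac{ku}{\theta^2n_\D}}.
\end{equation}
If $T\le L$, we take $\nmed$ observations from each of the two largest samples and
minimize the corresponding $\hat R_{ij}$ over $\F$.

If $T>L$, we split each sample into three nearly equal parts, one for each step
below. Put $\tau=C_1u\log N$ and $\kappa=C_2k\log N$. Here $C_1,C_2,C_3$ are
sufficiently large universal constants, chosen in this order.
\begin{enumerate}
\item Let $i\in\{\S,\D\}$ be the more numerous type of pair. Choose a maximal
subset $\cH$ of $\{f\in\F:\hat v_i(f)\le\tau\}$ in which any two classifiers
disagree on more than a fraction $55\tau$ of the first members of these pairs.
\item If $V_2<V_1$, delete from $\cH$ every $f$ with
$\hat v_\D(f)>C_3(\tau+\kappa/n_\D)$.
\item If $V_2<V_1$, minimize $\hat R_{j\D}$ over $\cH$, where $j\in\{\S,\U\}$ has
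$n_j=\nhi$. Otherwise minimize $\hat R_{\S\U}$ over $\cH$.
\end{enumerate}
If $\cH$ or a required part of a sample is empty, we output any classifier. The
purpose of Step~1 is that $\log|\cH|\lesssim k\log N$, however large $d$ is.

\section{Theoretical Analysis}
We state the minimax rate, use it to compare the kinds of data, and then return to
the unconstrained estimators. The theorems are proved in Appendix~\ref{app}.

\subsection{Minimax Rate for SDU Data}\label{sec:minimax}
With the notation of Eq.\,\eqref{eq:params}, define
\begin{equation}\label{eq:rate}
V=\begin{cases}
\sqrt{LT} & (T\le L),\\[1mm]
\min\Big\{1,\ L+\dfrac dN+\dfrac{k}{\theta^2\nhi}+\min\{V_1,V_2\}\Big\} & (T>L).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $K\in[2,\infty]$ and $L\in[0,1/2]$. On every instance in $\mathcal P(K,L)$,
constrained SDU classification satisfies
$\E[R(\hat f)]-\inf_\F R\lesssim V\log N$.
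\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K\in[2,\infty]$ and $L\in[0,1/2]$. For every class $\F$ of VC dimension $d$
and all sample sizes, $\MM(K,L)\gtrsim V$.
\end{theorem}

When $T\le L$, only the median sample size matters, so the three kinds of data are
interchangeable. When $T>L$, their roles differ. Pairs of either kind reduce the
term $d/N$. Similar pairs and unlabeled points reduce the term $k/(\theta^2\nhi)$
equally well. Only dissimilar pairs enter with a single power of $1/\theta$.

\subsection{Comparison of SU, SD, and DU Data}\label{sec:compare}
\begin{corollary}
Let $L=0$ and $K\ge2$, and let $\eps$ be below a small universal constant. Up to a
factor logarithmic in $d/(\theta\eps)$, the least number of pairs for which
$\MM(K,0)\le\eps$ is
\[
\frac{d+k/\theta^2}{\eps}\quad\text{with SU or SD data},\qquad\quad
\frac{d+\sqrt{dk}/\theta}{\eps}\quad\text{with DU or SDU data}.
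\]
Where unlabeled data are used, $k/(\theta^2\eps)$ points suffice, up to the same
factor.
\end{corollary}

\begin{proof}
We use Theorems~\ref{thm:upper} and~\ref{thm:lower}, and may assume $V<1$. If
$n_\D=0$, then $V_2=\infty$ and $\nlo\le N$. If $n_\U=0$, then $\nhi\le N$. In both
cases $V\ge(d+k/\theta^2)/N$. In general, $V_1\ge k/(\theta^2N)$ and
$V_2\ge\sqrt{dk}/(\theta N)$. Since $k/\theta\le\sqrt{dk}/\theta\le d+k/\theta^2$,
this gives $V\gtrsim(d+\sqrt{dk}/\theta)/N$. Conversely, take $n_\S=N$ for SU data,
$n_\S\asymp n_\D$ for SD data, and $n_\D=N$ for DU data. Then $V$ has the stated
orders, plus a term $k/(\theta^2n_\U)$ in the SU and DU cases.
\end{proof}

The preference of \citet{shimada2019} for DU over SU data therefore holds for
optimal learners, by a factor of about $\max\{1,\sqrt{k/d}/\theta\}$. Adding
unlabeled data to SD data saves the same factor. Their preference for SD over SU
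data does not change the order of the number of pairs.

\subsection{Limits of the Unconstrained Estimators}\label{sec:limits}
For constant $L$ and $T\le L$, Theorem~\ref{thm:lower} shows that the existing
bound $\sqrt T$ is tight up to a constant. When $n_\S\asymp n_\D$, much less
dependence than $K=2$ is enough for this conclusion.

\begin{theorem}\label{thm:weak}
Let $\eps=\sqrt{d/(\theta^2N)}\le1$. For every $n_\U$, we have
$\MM(\eps^4,1/2)\gtrsim\eps$.
\end{theorem}

Thus the gain obtained by \citet{bao2022} for independent pairs is lost under a
dependence that tends to zero with the target error.

Finally, call a learner \emph{pooled} if it sees only the three multisets of
points, and not which points were paired. Minimizing any of the empirical risks of
\citet{shimada2019}, with any fixed loss, model, regularizer, and combination
weights, is a pooled learner.

\begin{theorem}\label{thm:pooled}
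There is a universal constant $C$ such that, if $d\ge C\log N$, every pooled
learner has $\E[R(\hat f)]\gtrsim\min\{1,T\}$ on some instance in
$\mathcal P(0,0)$.
\end{theorem}

These instances have independent pairs, and Theorem~\ref{thm:upper} covers them
with $K=2$. So in the original model without noise, the existing estimators need
$d/(\theta^2\eps)$ pairs, whereas about $(d+\sqrt d/\theta)/\eps$ suffice given
enough unlabeled data.

\section{Conclusion}
We found the minimax rate for classification from dependent pairs and unlabeled
data. Unbiased risk minimization is optimal when the target excess risk is below
the error of the best classifier. Above that level, constraints can do much better,
and dissimilar pairs with unlabeled data reduce the cost of nearly balanced classes
from $1/\theta^2$ to $1/\theta$. Our bounds leave a gap of $\log N$, and the full
characterization covers neither $K<2$ nor a rare class ($\theta>1/2$). The learner
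uses $K$ and $L$ and is not claimed to be computationally efficient.

\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Preliminaries}
We have $w_\U=1/2+\theta/2$ and $w_\S=1/2+\theta/(1+\theta^2)$. Hence
$w_i\in[1/2,9/10]$ and $\theta/4\le|w_i-w_j|\le\theta$ for $i\ne j$. It follows
that
\begin{equation}\label{eq:basic}
|\alpha_{ij}|\le4/\theta,\qquad \tp_\U/5\le\tp_i\le2\tp_\U,\qquad
v_\S(f),\,v_\D(f)\le4R(f).
\end{equation}
The last inequality holds because a violated pair has a misclassified member, and
$w_i\le2\pi_+$ and $1-w_i\le2\pi_-$.

We use the relative deviation inequalities of Vapnik and Chervonenkis
\citep[Theorem~5.1]{bbl2005}. Let $\hat P$ be the empirical distribution of $n$
i.i.d.\ draws from $P$, and consider a class of sets with at most $e^\kappa$ traces
on any $2n$ points. Each of the inequalities
\[
P(A)-\hat P(A)\le2\sqrt{2\kappa P(A)/n},\qquad
\hat P(A)-P(A)\le2\sqrt{2\kappa\hat P(A)/n}
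\]
holds for all $A$ in the class with probability at least $1-4e^{-\kappa}$. On these
events, for a universal $C_0$,
\begin{equation}\label{eq:mult}
P(A)\le2\hat P(A)+C_0\kappa/n,\qquad \hat P(A)\le2P(A)+C_0\kappa/n.
\end{equation}
Now consider a class of functions $G$ with values in $\{0,\pm\frac12,\pm1\}$ and at
most $e^\kappa$ restrictions to any $2n$ points. Applying the inequalities to the
four nonzero level sets shows that, with probability at least $1-32e^{-\kappa}$,
all $G$ satisfy
\begin{equation}\label{eq:rel}
|\hat PG-PG|\lesssim\sqrt{P(G\ne0)\,\kappa/n}+\kappa/n.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
The first lemma shows how constraints reduce the error of the dissimilar term.

\begin{lemma}\label{lem:erm}
Fix a class $\cH$ and $f_0\in\cH$. Let $\hat f$ minimize $\hat R_{ij}$ over $\cH$,
using samples of sizes $n_i$ and $n_j$. Suppose that $\cH$ has at most $e^\kappa$
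restrictions to any $4\max\{n_i,n_j\}$ points. With probability at least
$1-64e^{-\kappa}$,
\[
R(\hat f)-R(f_0)\lesssim\sum_{l\in\{i,j\}}
\bigg(\sqrt{\frac{\kappa R(f_0)}{\theta^2n_l}}+\frac{\kappa}{\theta^2n_l}\bigg).
\]
If $v_\D\le\bar v$ on $\cH$, a summand with $l=\D$ may be replaced by
$\sqrt{\kappa\bar v/(\theta^2n_\D)}+\kappa/(\theta n_\D)$.
\end{lemma}

\begin{proof}
Let $G_f$ be the average of $\mathbf 1\{f=1\}-\mathbf 1\{f_0=1\}$ over the one or
two points of an observation, and let $P_l$ be the law of an observation of type
$l$. Put $x=R(\hat f)-R(f_0)$, which we may assume positive. By
Eqs.\,\eqref{eq:rewrite} and \eqref{eq:basic} and the minimality of $\hat f$,
\[
x\le\frac4\theta\sum_{l\in\{i,j\}}|\hat P_lG_{\hat f}-P_lG_{\hat f}|.
\]
For every $f$ we have $P_l(G_f\ne0)\le2\tp_l(f\ne f_0)\le4(R(f)+R(f_0))$, which is
$4x+8R(f_0)$ at $f=\hat f$. Apply Eq.\,\eqref{eq:rel}. Each resulting term
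$C\sqrt{x\kappa/(\theta^2n_l)}$ is at most $x/4+C^2\kappa/(\theta^2n_l)$, and
rearranging gives the first claim. If $f$ and $f_0$ both separate a pair, then
$G_f=0$ on it. Thus $P_\D(G_f\ne0)\le2\bar v$, and using this bound for $l=\D$
gives the second claim.
\end{proof}

The second lemma shows that few essentially different classifiers respect the
pairs.

\begin{lemma}\label{lem:spectral}
Let $K<\infty$, $i\in\{\S,\D\}$, and $s>0$. Suppose that $v_i(f)\le s$ for all
$f\in\cH$, and $\tp_i(f\ne f')\ge9s$ for all distinct $f,f'\in\cH$. Then
$|\cH|\le(1+s^{-1/2})^{16(K+1)}$.
\end{lemma}

\begin{proof}
Put $\nu=\tp_i$. Since $p_+\le\nu/w_i$ and $p_-\le\nu/(1-w_i)$, we can bound
densities with respect to $\nu\otimes\nu$ in the norm of $L^2(\nu\otimes\nu)$. For
$i=\S$, the densities of $w_\S Q_{++}$ and $(1-w_\S)Q_{--}$ each have norm at most
$\sqrt{K+1}$. For $i=\D$, the density of $Q_{+-}$ has norm at most $2\sqrt{K+1}$.
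Randomizing the order of the pair does not increase the norm.

Define $A$ on $L^2(\nu)$ by $\langle g,Ag'\rangle=\pm\E[g(X)g'(X')]$, where
$(X,X')$ is a pair of type $i$ and the sign is $+$ for S and $-$ for D. This is a
self-adjoint contraction whose squared eigenvalues sum to at most $4(K+1)$. The
span $B$ of the eigenvectors with eigenvalue above $1/2$ therefore has dimension at
most $16(K+1)$. For $f\in\cH$,
\[
\tfrac12\operatorname{dist}(f,B)^2\le\langle f,f-Af\rangle=2v_i(f)\le2s.
\]
So each $f$ is within $2\sqrt s$ of its projection onto $B$. Distinct members of
$\cH$ are at distance at least $6\sqrt s$. Their projections are thus
$2\sqrt s$-separated points of the unit ball of $B$, and comparing volumes gives
the bound.
\end{proof}

We now prove the theorem. Fix $f_0\in\F$ with $R(f_0)\le\inf_\F R+1/N$. The failure
events below have total probability $O(1/N)$. As $\nmed\le N$, we have $1/N\le V$
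in both cases of Eq.\,\eqref{eq:rate}, so these events can be ignored.

If $T\le L$, then $R(f_0)\le2L$. By Sauer's lemma, Lemma~\ref{lem:erm} applies to
$\F$ with $\kappa\asymp d\log N$. The excess risk is
$\lesssim(\sqrt{LT}+T)\log N\lesssim V\log N$.

Let $T>L$, and note that $R(f_0)\le u$. We may assume $V<1$. Then each sample that
is used has at least three observations, so its parts have sizes comparable to its
own. In Step~1, apply Eq.\,\eqref{eq:mult} to the sets of violated pairs and to the
sets $\{f\ne f'\}$, for $f,f'\in\F$. By Sauer's lemma, the additive terms are at
most $\tau/2$ when $C_1$ is large. This has three consequences.
\begin{itemize}
\item Every $f\in\cH$ has $v_i(f)\le3\tau$.
\item Distinct $f,f'\in\cH$ have $\tp_i(f\ne f')\ge27\tau$.
\item We have $\hat v_i(f_0)\le8u+\tau/2\le\tau$. By maximality, some $f_1\in\cH$
has $\tp_i(f_1\ne f_0)\le111\tau$, so $R(f_1)\lesssim\tau$.
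\end{itemize}
Lemma~\ref{lem:spectral} with $s=3\tau\ge1/N$ gives $\log|\cH|\lesssim K\log N$.
The members of $\cH$ differ on the sample, so Sauer's lemma also gives
$\log|\cH|\lesssim d\log N$. Hence $|\cH|\le e^\kappa$ when $C_2$ is large. The
later steps use fresh data, and we condition on the earlier ones.

If $V_1\le V_2$, Lemma~\ref{lem:erm} with comparator $f_1$ gives
$R(\hat f)\lesssim\tau+\kappa/(\theta^2\nlo)\lesssim V\log N$. If $V_2<V_1$,
Eqs.\,\eqref{eq:basic} and \eqref{eq:mult} show that $f_1$ survives Step~2 when
$C_3$ is large, and that every survivor has $v_\D\lesssim\tau+\kappa/n_\D$. The
second part of Lemma~\ref{lem:erm} then gives
\[
R(\hat f)\lesssim\tau+\frac{\kappa}{\theta^2\nhi}
+\sqrt{\frac{\kappa\tau}{\theta^2n_\D}}+\frac{\kappa}{\theta n_\D}
\lesssim V\log N.
\]
This completes the proof. \qed

\subsection{Tools for the Lower Bounds}
All instances below are supported on a set shattered by $\F$, so $\inf_\F R$ is the
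Bayes risk. The letter $c$ denotes a sufficiently small universal constant. We use
that the total variation between two product distributions is at most a constant
times the square root of the sum of the coordinatewise $\KL$ divergences, or of the
squared Hellinger distances $\Hel^2$.

\paragraph{Assouad's argument.}
Let $\sigma$ be uniform on $\{\pm1\}^M$, and let the instance depend on $\sigma$
and possibly on further randomness. Suppose that distinct points $a_1,\dots,a_M$
always satisfy
\[
\sigma_j\big(\pi_+p_+(a_j)-\pi_-p_-(a_j)\big)\ge g.
\]
We call $g$ the \emph{gap}. The excess risk of $f$ is at least $g$ times the number
of $j$ with $f(a_j)\ne\sigma_j$. If for every $j$ the laws of the data given
$\sigma_j=1$ and $\sigma_j=-1$ have total variation at most $3/4$, every learner
therefore has average excess risk at least $Mg/8$.

\paragraph{Hiding the labels from one sample.}
For a type $i$, put $t_i=(1-w_i)/w_i\in[1/9,1]$. Then $t_\D=1$, and
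$2\theta\le1/t_i-1\le16\theta$ for $i\in\{\S,\U\}$. For any type $l$, both $w_lt_i$
and $1-w_l$ are at least $1/18$, and
\begin{equation}\label{eq:hide}
|w_lt_i-(1-w_l)|=\frac{|w_l-w_i|}{w_i}\le2\theta\cdot\mathbf 1\{l\ne i\}.
\end{equation}
Thus a positive and a negative point whose class-conditional masses have ratio
$t_i$ are equally frequent in sample $i$, and nearly so in the other samples.

\paragraph{Combining small instances.}
A \emph{block} is a pair of possibly random instances, indexed by $\sigma=\pm1$, on
a common finite set. We require that each coupling is a mixture of at most two
product distributions, and that a fixed point $a$ has gap at least $1/20$.

\begin{lemma}\label{lem:sum}
Consider a block on $r$ points whose instances have Bayes risk at most $\omega$.
Let the integer $M\ge1$ and $\mu\in(0,1/M]$ satisfy $2M\le K$, $Mr+2\le d$, and
$M\mu\omega\le L$. Suppose that, with $\lfloor12\mu n_l\rfloor$ observations of
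each type $l$ from the block, the laws of the data under $\sigma=\pm1$ have total
variation at most $1/2$. Then $\MM(K,L)\gtrsim M\mu$.
\end{lemma}

\begin{proof}
Take $M$ independent copies of the block on disjoint sets, and two further points
$z_\pm$. Put
\[
Q_{yy'}=\mu\sum_{j=1}^MQ^{(j)}_{yy'}+(1-M\mu)\,\delta_{z_y}\otimes\delta_{z_{y'}},
\]
with the corresponding marginals. These couplings are mixtures of at most $2M+1$
products, and the Bayes risk is at most $M\mu\omega$. So the instance lies in
$\mathcal P(K,L)$. Each observation falls in copy $j$ with probability $\mu$,
whatever the instance. Which observations do so, and the values of all the others,
are independent of the sign and instance of copy $j$. By Markov's inequality, with
probability at least $3/4$ this copy receives at most $12\mu n_l$ observations of
each type $l$. The total variation for $\sigma_j$ is thus at most $1/4+1/2$, and
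Assouad's argument applies with gap $\mu/20$.
\end{proof}

\paragraph{A sparse graph hides the sizes of its two sides.}
For $W\subset\{1,\dots,q\}$, call $W$ and its complement the two sides. An
\emph{edge} is a uniform point followed by a uniform point of the same side. A
\emph{mark} is a uniform point together with the bit that tells whether it lies in
$W$. Let $P_\rho$ be the law of $J_1$ edges and $J_2$ marks, drawn independently
given a hidden, uniformly random set $W$ of size $\rho q$.

\begin{lemma}\label{lem:graph}
Let $\rho=(1+\gamma)/2$, where $0<\gamma\le1/2$ and $\rho q$ is an integer. Then
\[
\TV(P_\rho,P_{1-\rho})\lesssim\frac{1+J_1+J_2}{q}+\gamma\sqrt{J_2}.
\]
\end{lemma}

\begin{proof}
We may assume $1+J_1+J_2\le q/16$. Define a reference law $P^\circ_\rho$ as
follows. Draw all $2J_1+J_2$ points independently and uniformly, and form the
multigraph given by the edges on the $v\le q/8$ distinct points drawn. Assign each
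connected component to $W$ independently with probability $\rho$, and let the marks
report these assignments. The graph does not depend on $\rho$, and at most $J_2$
assignments are reported. Hence
$\TV(P^\circ_\rho,P^\circ_{1-\rho})\lesssim\gamma\sqrt{J_2}$.

It remains to show $\TV(P_\rho,P^\circ_\rho)\lesssim(1+J_1+J_2)/q$ whenever
$\rho\in[1/4,3/4]$ and $\rho q$ is an integer. We reveal the sides of all $v$
points, which can only increase the distance. Consider an outcome whose graph is a
forest, with $v_1$ points and $c_1$ components in $W$, and $v_0$ points and $c_0$
components outside. The two sides contain $v_1-c_1$ and $v_0-c_0$ edges. The
probabilities of this outcome under $P_\rho$ and $P^\circ_\rho$ are, respectively,
\[
\frac{\binom{q-v}{\rho q-v_1}}{\binom{q}{\rho q}}\cdot
\frac{\rho^{c_1-v_1}(1-\rho)^{c_0-v_0}}{q^{2J_1+J_2}}
\qquad\text{and}\qquad
\frac{\rho^{c_1}(1-\rho)^{c_0}}{q^{2J_1+J_2}}.
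\]
Their ratio is $\Lambda=b(q-v,\rho q-v_1)/b(q,\rho q)$, where
$b(n,j)=\binom nj\rho^j(1-\rho)^{n-j}$. Uniformly for $x\in[1/8,7/8]$, Stirling's
formula gives
\[
\log b(n,xn)=-n\,\KL(x\|\rho)-\tfrac12\log\big(2\pi nx(1-x)\big)+O(1/n),
\]
where the Bernoulli divergence satisfies $\KL(x\|\rho)\lesssim(x-\rho)^2$. In the
numerator of $\Lambda$ we have $x=\rho-\Delta/(q-v)\in[1/8,7/8]$, with
$\Delta=v_1-\rho v$. Thus $1-\Lambda\le-\log\Lambda\le C(1+\Delta^2)/q$. Counting
loops and repeated edges as cycles, we obtain
\[
\TV(P_\rho,P^\circ_\rho)\le P^\circ_\rho(\text{there is a cycle})
+C\,(1+\E^\circ[\Delta^2])/q.
\]
Under $P^\circ_\rho$, for each $s\ge1$, the expected number of cycles with $s$
edges is at most $q^s(2J_1/q^2)^s$. The expected number of paths with $s$ edges,
counted with direction, is at most $q^{s+1}(2J_1/q^2)^s$. Summing over $s$, a cycle
exists with probability at most $4J_1/q$, and the expected sum of the squared
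component sizes is at most $(2J_1+J_2)+4J_1$. Given the graph, the mean of
$\Delta^2$ is $\rho(1-\rho)$ times that sum. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\MM=\MM(K,L)$. We use four constructions.

In the first two, $M=\lfloor(d-2)/2\rfloor\asymp d$, and the support consists of
$a_1,b_1,\dots,a_M,b_M$ and $z_\pm$. Let $\nu$ be uniform on the first $2M$ points,
and put $\xi(a_j)=\sigma_j=-\xi(b_j)$ and $\xi(z_\pm)=0$.

\paragraph{Construction 1: unseen points.}
Give each of the first $2M$ points the label $\xi(x)$ and $\tp_\U$-mass
$\mu=\min\{1/(4M),1/(16N)\}$. Give $z_y$ the label $y$ and mass $\pi_y-M\mu$, and
use product couplings. The law $\tp_\U$ does not depend on $\sigma$. Flipping
$\sigma_j$ changes only the probabilities of pairs that meet $\{a_j,b_j\}$, and
these sum to at most $8\mu$ by Eq.\,\eqref{eq:basic}. The total variation is at
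most $8\mu N\le1/2$ and the gap is $\mu$. Hence
\begin{equation}\label{eq:lb1}
\MM\gtrsim\min\{1,d/N\}.
\end{equation}

\paragraph{Construction 2: a coupling that cancels the pairwise signal.}
Assume $L>0$, and let $i$ be the type with the largest sample. Put
$\mu=2L\pi_-/\pi_+<1$, $\beta=c\min\{1,\sqrt{T/L}\}$, $\beta_+=t_i\beta$, and
$\beta_-=-\beta$. Define two measures of mass $1-\mu$ by
\[
p^0_+=(1-\mu)\delta_{z_+},\qquad p^0_-=(2L-\mu)\nu+(1-2L)\delta_{z_-},
\]
and set
\[
p_y=\mu(1+\beta_y\xi)\nu+p^0_y,\qquad
Q_{yy'}=\mu\big(1+\beta_y\xi(x)+\beta_{y'}\xi(x')\big)\,\nu\otimes\nu
+\frac{p^0_y\otimes p^0_{y'}}{1-\mu}.
\]
The marginals are correct because $\xi$ has mean zero under $\nu$. The first term
of $Q_{yy'}$ is $\mu$ times the average of $((1+2\beta_y\xi)\nu)\otimes\nu$ and
$\nu\otimes((1+2\beta_{y'}\xi)\nu)$. So $Q_{yy'}$ is a mixture of three products
and has $\chi^2\le2$. Predicting $+1$ only at $z_+$ has risk $\pi_+\mu\le L$. Since
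$\pi_+\mu=2L\pi_-$, the gap is $\mu(\pi_+\beta_+-\pi_-\beta_-)/(2M)\gtrsim L\beta/M$.

The law of an observation of type $l$ is a measure that does not depend on $\sigma$,
plus $\mu(1+s_l\xi(x)+s_l\xi(x'))\,\nu\otimes\nu$ for a pair or $\mu(1+s_l\xi)\nu$
for a point. Here $s_l=w_l\beta_++(1-w_l)\beta_-$. By Eq.\,\eqref{eq:hide}, $s_i=0$
and $|s_l|\le2\theta\beta$. Flipping $\sigma_j$ changes $\xi$ on a set of
$\nu$-measure $1/M$. Each observation of a type $l\ne i$ therefore contributes
$\KL\lesssim\mu\theta^2\beta^2/M$. There are at most $2\nmed$ such observations, so
the total is $\lesssim\beta^2L/T\le c^2$. Assouad's argument gives
\begin{equation}\label{eq:lb2}
\MM\gtrsim\min\{L,\sqrt{LT}\}.
\end{equation}
This proves the theorem for $T\le L$. From now on $T>L$, and we know that
$\MM\gtrsim L$.

\paragraph{Construction 3: a block on three points.}
Choose a type $i$ and $\omega\in[0,1/10]$, and put $t=t_i$ and $m=1-\omega$. For
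$\sigma=1$, define on $\{a,b,o\}$
\begin{equation}\label{eq:block}
\begin{gathered}
p_+=tm\,\delta_a+(1-tm)\,\delta_o,\qquad p_-=m\,\delta_b+\omega\,\delta_o,\\
Q_{+-}=\delta_a\otimes\big((tm-\omega)\delta_b+\omega\delta_o\big)
+(1-tm)\,\delta_o\otimes\delta_b,\\
Q_{++}=tm\,\delta_a\otimes\delta_a+(1-tm)\,\delta_o\otimes\delta_o,\qquad
Q_{--}=m\,\delta_b\otimes\delta_b+\omega\,\delta_o\otimes\delta_o.
\end{gathered}
\end{equation}
This is valid since $tm\ge1/10\ge\omega$. For $\sigma=-1$, exchange $a$ and $b$.
The result is a block with Bayes risk at most $\omega$.

An observation of type $l\in\{\S,\U\}$ is equivalent to one draw from $\tp_l$, and
changing $\sigma$ exchanges the masses $w_ltm$ and $(1-w_l)m$. By
Eq.\,\eqref{eq:hide}, $\Hel^2\lesssim\theta^2$. For a dissimilar pair, changing
$\sigma$ exchanges the masses $\omega$ and $\omega+(1-t)m$ of $\{a,o\}$ and
$\{b,o\}$. Hence $\Hel^2\lesssim\min\{\theta,\theta^2/\omega\}$. For the chosen
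type $i$, the distance is zero.

We apply Lemma~\ref{lem:sum} with
$M=\lfloor\min\{K/2,(d-2)/3\}\rfloor\asymp k$ and $\mu=c\eps/M$, where $\eps\le1$
is the bound to be proved. Taking $i=\D$ and $\omega=0$ gives
\begin{equation}\label{eq:lb3}
\MM\gtrsim\min\Big\{1,\frac{k}{\theta^2\nhi}\Big\}.
\end{equation}
For the rest of the proof, let $i\in\{\S,\U\}$ have $n_i=\nhi$. Taking $\omega=0$
gives
\begin{equation}\label{eq:lb4}
\MM\gtrsim\min\Big\{1,V_1,\frac{k}{\theta n_\D}\Big\}.
\end{equation}
In both cases the squared Hellinger distances sum to $O(c)$. Next, we claim
\begin{equation}\label{eq:lb5}
\MM\gtrsim\min\Big\{1,V_1,\sqrt{\frac{kL}{\theta^2n_\D}}\Big\}.
\end{equation}
We may assume $L>0$. Let $\eps$ be the right side. If $\eps\le L$, the claim is
already known. Otherwise take $\omega=L/(10\eps)$. Then $M\mu\omega\le L$, and the
squared Hellinger distances sum to
$\lesssim\mu\nlo\theta^2+\mu n_\D\theta^2/\omega\lesssim c$, as required.

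\paragraph{Construction 4: replacing the noise by unknown labels.}
It remains to prove Eq.\,\eqref{eq:lb5} with $d/N$ in place of $L$:
\begin{equation}\label{eq:lb6}
\MM\gtrsim\eps,\qquad
\eps=\min\Big\{1,V_1,\sqrt{\frac{kd}{\theta^2n_\D N}}\Big\}.
\end{equation}
Let $A$ be a large universal constant. By Eqs.\,\eqref{eq:lb1} and \eqref{eq:lb4},
we may assume $\eps\ge Ad/N$ and $\eps\ge Ak/(\theta n_\D)$. Put
$\gamma_0=k/(\eps\theta n_\D)$. The definition of $\eps$ gives
$\gamma_0\ge\eps\theta N/d$. Consequently
\[
A\theta\le\gamma_0\le1/A,\qquad \gamma_0^2\ge\frac{kN}{dn_\D}\ge\frac kd.
\]
In particular $d/k\ge A^2$ and $\gamma_0d/k\ge A$. Let $q=\lfloor d/k\rfloor$,
$M=\lfloor k/2\rfloor$, and $\mu=c\eps/M$. Then $2M\le K$ and $M(q+2)+2\le d$. As
$\gamma_0q\ge2$, there is $\gamma\in[\gamma_0,2\gamma_0]$ for which
$\rho=(1+\gamma)/2$ makes $\rho q$ an integer. With $t=t_i$, put
\[
h=\frac{1/t-1}{\gamma}\asymp\frac\theta\gamma,\qquad
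\omega=h(1-\rho),\qquad m=1-\omega.
\]
Then $\omega\le8/A\le1/10$. Moreover $m+h\rho=1+h\gamma=1/t$, so $1-tm=th\rho$.

Replace the point $o$ by $q$ new points, and let $Z$ be a uniformly random subset
of them of size $\rho q$. In Eq.\,\eqref{eq:block}, replace $\delta_o$ by the
uniform distribution on $Z$ wherever it describes a positive example, and by the
uniform distribution on the complement $Z^c$ wherever it describes a negative one.
For $\sigma=-1$, again exchange $a$ and $b$. This is a block on $q+2$ points with
Bayes risk zero. Each point of $Z$ has $p_+$-mass $th/q$, and each point of $Z^c$
has $p_-$-mass $h/q$.

Let $W$ be the set of new points whose dissimilar partner is $b$. It equals $Z$ if
$\sigma=1$ and $Z^c$ if $\sigma=-1$, so it is a uniformly random set of size
$\rho q$ or $(1-\rho)q$. Given $\sigma$ and $W$, we compare the observations with
the following idealized ones, using the terms of Lemma~\ref{lem:graph}.
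\begin{itemize}
\item An unlabeled point is $a$, $b$, or a uniform new point, with probabilities
proportional to $m$, $m$, $h$.
\item A similar pair is $(a,a)$, $(b,b)$, or an edge, with probabilities
proportional to $m$, $m$, $h$.
\item A dissimilar pair is a mark with probability $h(t\rho+1-\rho)\le h$, and is
$\{a,b\}$ otherwise. The bit of the mark is given by its partner, $a$ or $b$.
\end{itemize}
For $l\in\{\S,\U\}$, the true law is the idealized law reweighted by $w_lt$ on
positive observations and by $1-w_l$ on negative ones, and then normalized. By
Eq.\,\eqref{eq:hide}, the two laws agree for $l=i$, and have
$\Hel^2\lesssim\theta^2$ for the other type. A true dissimilar pair contains a new
point with the stated probability, but that point is weighted by $t$ on $Z$ and by
$1$ on $Z^c$. This gives $\Hel^2\lesssim h\theta^2\le h\gamma^2$.

Now take $\lfloor12\mu n_l\rfloor$ idealized observations of each type $l$.
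Everything except the contents of the edges and marks is independent of
$(\sigma,W)$. The expected number of marks is at most $12\mu n_\D h$, and that of
edges and marks together is at most $12\mu Nh$. Apply Lemma~\ref{lem:graph} given
these numbers, use Jensen's inequality, and add the cost of idealization. The total
variation between the true laws under $\sigma=\pm1$ is then
\[
\lesssim\sqrt{\mu\nlo\theta^2}+\sqrt{\mu n_\D h\gamma^2}+\frac{\mu Nh}{q}+\frac1q.
\]
By our choice of parameters,
\[
\mu\nlo\theta^2\lesssim\frac{c\eps}{V_1}\le c,\qquad
\mu n_\D h\gamma^2\asymp\frac{c\eps\theta n_\D\gamma_0}{k}=c,\qquad
\frac{\mu Nh}{q}\asymp\frac{c\eps\theta N}{d\gamma_0}\le c,\qquad
\frac1q\le\frac2{A^2}.
\]
For large $A$ and small $c$, the total variation is at most $1/2$.
Lemma~\ref{lem:sum}, applied to this block of Bayes risk zero, gives
Eq.\,\eqref{eq:lb6}.

Finally, $x\mapsto\sqrt x$ and $x\mapsto\min\{B,x\}$ are subadditive on
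$[0,\infty]$ for every $B\ge0$. Hence for $T>L$ the six lower bounds in
Eqs.\,\eqref{eq:lb1}, \eqref{eq:lb2}, and \eqref{eq:lb3}--\eqref{eq:lb6} sum to at
least $V$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}
Take $M$, $\nu$, and $\xi$ as in Constructions~1 and~2, and write $z=z_+$. Put
$\beta=c\eps$, $p=(\nu+\delta_z)/2$, and $\eta=\beta\xi+2\theta\,\mathbf 1_{\{z\}}$.
Then $|\eta|\le1$, and $\eta$ has mean $\theta$ under $p$. Define
\[
p_y=\frac{(1+y\eta)\,p}{2\pi_y},\qquad \Delta_y=\frac{y\beta\xi\,p}{2\pi_y},\qquad
Q_{yy'}=p_y\otimes p_{y'}-\Delta_y\otimes\Delta_{y'}.
\]
The signed measures $\Delta_y$ have total mass zero, so the marginals are correct.
On pairs that contain $z$, $Q_{yy'}$ equals $p_y\otimes p_{y'}$. On the other pairs
it is proportional to $1+y\beta\xi(x)+y'\beta\xi(x')>0$. Thus it is a coupling, and
\[
\chi^2(Q_{yy'}\,\|\,p_y\otimes p_{y'})
=\sum_{x\ne z}\frac{\Delta_y(x)^2}{p_y(x)}\cdot
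\sum_{x\ne z}\frac{\Delta_{y'}(x)^2}{p_{y'}(x)}\le2\beta^4\le\eps^4.
\]
The unlabeled law $p$ does not depend on $\sigma$. With respect to $p\otimes p$,
similar and dissimilar pairs have densities $(1\pm\zeta)/(1\pm\theta^2)$, where
\[
\zeta(x,x')=\eta(x)\eta(x')-\beta^2\xi(x)\xi(x').
\]
This depends on $\sigma$ only when exactly one member is $z$, and then
$\zeta(x,z)=2\theta\beta\xi(x)$. Flipping $\sigma_j$ therefore gives a total
divergence $\KL\lesssim N\theta^2\beta^2/M\lesssim c^2$. The gap is $\beta/(4M)$,
and Assouad's argument completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pooled}}
Take $M$ and $\xi$ as in Constructions~1 and~2. Let $i$ be the type with the
largest sample, and put $\mu=\min\{1/M,c/(\theta^2\nmed)\}$. Let $p_+$ give mass
$t_i\mu$ to each point with $\xi=1$ and the rest to $z_+$. Let $p_-$ give mass
$\mu$ to each point with $\xi=-1$ and the rest to $z_-$. With product couplings,
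this instance lies in $\mathcal P(0,0)$ and has gap at least $\mu/18$.

Let $P_\sigma$ be the law of the three pooled samples, each listed in random order.
Let $P'_\sigma$ be their law if all points of type $l$ were instead drawn
independently from $\tp_l$. Let $P'$ be the same product law with each $\tp_l$
replaced by its average over $\sigma$. The function $\log(dP'_\sigma/dP')$ is a sum
over points, and $P_\sigma$ and $P'_\sigma$ have the same one-point marginals.
Hence
\[
\KL(P_\sigma\|P')=\KL(P_\sigma\|P'_\sigma)+\KL(P'_\sigma\|P').
\]
By Eq.\,\eqref{eq:hide}, the second term is $\lesssim\nmed M\mu\theta^2\le cM$.

For the first term, $P_\sigma$ and $P'_\sigma$ agree given the numbers of positive
points in the similar and dissimilar samples. In the dissimilar sample this number
is $n_\D$ under $P_\sigma$, which is the mode of its binomial law under
$P'_\sigma$. This contributes at most $\log(2n_\D+1)$. In the similar sample it is
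$2B$ under $P_\sigma$ and $B+B'$ under $P'_\sigma$, for independent
${\rm Binomial}(n_\S,w_\S)$ variables $B$ and $B'$. Since
$\Pr(B+B'=2j)\ge\Pr(B=j)^2$, this contributes at most the entropy of $B$, which is
at most $\log(n_\S+1)$.

The mutual information between $\sigma$ and the pooled data is at most the average
of $\KL(P_\sigma\|P')$, and so is $O(\log N+cM)$. For small $c$ and large $C$, it
is at most $M/10$. As the $\sigma_j$ are independent, their individual mutual
informations with the data also sum to at most $M/10$. By Fano's inequality and
concavity of the binary entropy, every pooled learner has
$\hat f(a_j)\ne\sigma_j$ for at least $M/4$ indices on average. Its average risk is
therefore $\gtrsim M\mu\asymp\min\{1,T\}$. \qed

\end{document}
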